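# Space-Regularization Can Remove the Noise Floor in Event-Triggered State Estimation of Undamped Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the event-triggered observer of Scheres, Chong, Postoyan and Heemels behaves in the long run when the measurement noise is random. The plant is linear, undamped and free of disturbances, the holding dynamics are stable, and all sensor nodes use the same trigger. The noise is bounded, has a symmetric density bounded away from zero, and is redrawn every $h$ time units. The space-regularization parameter of the trigger defines a noise level $\theta$. If $\theta$ is positive and below the root-mean-square (rms) value of the noise, the transmission rate and the mean-square estimation error stay bounded away from zero as $h\to0$. Suppose instead that $\theta$ is slightly above the rms value, the nodes are coupled, and the minimum inter-event time and the output-error weight are small. Then the long-run mean-square error is $O(h\ln(1/h))$, and the transmission rate is exponentially small in $1/h$, with an explicit exponent. For a single node, the same can be achieved at every $\theta$ strictly between the rms and peak values of the noise, and it fails above the peak value.

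## I. Introduction

Battery-powered sensors should transmit rarely, and event-triggered mechanisms aim to achieve this by transmitting only when the receiver's information has become poor. Measurement noise interferes with this aim, since it generates events by itself [2]. A standard remedy is *space-regularization*, in which a positive constant is added to the triggering condition [3]. The known guarantees then weaken from input-to-state stability to practical stability, so the constant is regarded as trading accuracy for traffic.

For state estimation, this approach is developed in [1]. Raw noisy samples are sent to an observer with a model-based hold (cf. [4]), at times generated by dynamic triggers of the type in [5], [6]. A design without local observer copies is given in [7]. These works provide worst-case bounds, which depend on the amplitude of the noise. They do not describe the long-run behavior under random noise, such as the noise used in the simulations of [1].

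There is an obvious guess for that behavior. If the noise is redrawn every $h$ time units, an observer with continuous access to the outputs averages it, and has a mean-square error of order $h$. A periodically sampled observer sees one noise value per packet, so its error does not improve as $h\to0$. The scheme of [1] also sends one noise value per packet, and its gain is constant. One therefore expects a noise floor.

In this paper, we show for undamped linear plants that space-regularization can remove this floor, without any change to the scheme. For coupled nodes with a small minimum inter-event time and a small output-error weight, a sharp transition occurs when the regularization level crosses the rms value of the noise. Below it, the floor is present. Just above it, the long-run error is within a logarithmic factor of that of the observer without a network, although hardly any packets are sent. The reason is that the trigger acts as a statistical test on the current estimate, and accurate estimates survive this test exponentially longer than inaccurate ones.

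Accumulation in the states that are hardest to leave is a known principle. It underlies metastability [8], learning with finite memory [9] and subrecoil laser cooling [10]. The main difficulty here is to prove that these states are ever reached, because the trigger only releases samples that give the observer a large kick.

Vanishing error under persistent noise has been obtained by other means. In [11], the communication rate also vanishes, but step sizes decrease and processed estimates are exchanged. In [12], a tight noise bound is known and all data are used. The estimator studied here is time-invariant and receives only raw samples.

## II. Preliminaries

### A. Notation

The Euclidean norm is $|\cdot|$, and $\mathcal N:=\{1,\dots,N\}$. We write $C_i$ for the rows of $C$ and $L_i$ for the columns of $L$. The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the design, but not on $h$ or the state.

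### B. Probabilistic tools

We use the Berry–Esseen theorem [13, Sec. XVI.5] in the following form. Consider a sum of independent centered variables, each bounded by $b$, with total variance $V$. After division by $\sqrt V$, its distribution function is within $6b/\sqrt V$ of the standard normal one.

We also need an elementary occupation bound.

**Proposition 1.** *Let $(Y_k)$ be a homogeneous Markov chain and $\mathcal B$ a measurable set. Suppose that, from every state in $\mathcal B$, with probability at least $p$ the chain avoids $\mathcal B$ at all steps $m\le k<\ell$, where $m\ge 1$. Then $V_n:=\#\{k<n:Y_k\in\mathcal B\}$ satisfies*
$$\limsup_{n\to\infty}\frac{V_n}{n}\le\frac{m}{p\ell}\ \text{ a.s.},\qquad \mathbb E V_n\le\frac mp\Big(\frac n\ell+1\Big).$$

*Proof.* Let $k_1$ be the first visit to $\mathcal B$, and $k_{j+1}$ the first visit at or after $k_j+m$. Call trial $j$ successful if $k_{j+1}\ge k_j+\ell$. Given the past at $k_j$, this has probability at least $p$. Each trial contains at most $m$ visits, and at most $n/\ell+1$ successful trials start before $n$. The first claim follows from the strong law for bounded martingale differences, and the second by taking expectations. ∎

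## III. Problem formulation

We consider the linear version of the scheme in [1], with $N$ scalar sensor nodes:
$$\dot x=Ax,\quad \tilde y_i=C_ix+w_i,\qquad \dot\chi=A\chi+L(C\chi-\hat y),\quad \dot{\hat y}=CA\chi .$$
Here $\chi$ is the state estimate and $\hat y$ is the held output. As in [1], every node runs an identical copy of $(\chi,\hat y)$.

Node $i$ has a timer $\tau_i$ and a trigger variable $\eta_i\ge0$, with $\dot\tau_i=1$ and
$$\dot\eta_i=s-\sigma\eta_i+Q(C_i\chi-\tilde y_i)^2-\omega_iG(\hat y_i-\tilde y_i)^2, \tag{1}$$
where $\omega_i=0$ if $\tau_i<\delta$ and $\omega_i=1$ otherwise. The node transmits when $\tau_i\ge\delta$ and $\eta_i=0$. Then $\hat y_i^+=\tilde y_i$ and $\tau_i^+=\eta_i^+=0$.

The constants $\sigma,\gamma>0$ are fixed. The design parameters are the space-regularization $s>0$, the output-error weight $Q\ge0$, and $\lambda\in(0,1)$. Following [1],
$$G=2\gamma^2(1+\lambda^2),\qquad \delta=\gamma^{-1}\big(\arctan\lambda^{-1}-\arctan\lambda\big).$$
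Thus the minimum inter-event time $\delta$ is small when $\lambda$ is close to one.

**Assumption 1.** Each $w_i$ is constant on the *slots* $((k-1)h,kh]$. The values are independent across nodes and slots. They have a common symmetric density, independent of $h$, which is supported on $[-\bar w,\bar w]$ and bounded away from zero there.

The rms value of the noise is $\rho:=(\mathbb E w_i^2)^{1/2}<\bar w$. With $e:=\chi-x$, our objective is to describe, for large $T$ and small $h$, the quantities
$$\mathsf M(T):=\frac1T\int_0^T|e|^2dt,\qquad \mathsf R(T):=\frac{\#\{\text{transmissions in }(0,T]\}}{T}.$$

## IV. Hybrid model

Let $u:=\hat y-Cx$, $\xi:=(e,u)$ and $A_L:=A+LC$. During flows,
$$\dot e=A_Le-Lu,\qquad \dot u=CAe, \tag{2}$$
and a transmission of node $i$ sets $u_i^+=w_i$. We also store the last transmitted noise value $\hat w_i$, initially zero.

The next inequality is the noise-free part of the design LMI of [1].

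**Assumption 2.** There exist $P\succ0$, $\mu>0$ and $\bar Q\in(0,\gamma^2]$ such that, for all $e$ and $u$,
$$2e^\top P(A_Le-Lu)+|CAe|^2+\bar Q|Ce|^2\le\gamma^2|u|^2-\mu|\xi|^2 .$$

This holds for large $\gamma$ whenever $A_L$ is Hurwitz, and it implies that $A_L$ is Hurwitz. We take $Q\le\bar Q$ throughout and define
$$\kappa:=G-Q>0,\qquad \theta:=\sqrt{s/\kappa}.$$

The following proposition is the Lyapunov estimate of [1], with the uniformity that we need.

**Proposition 2.** *Under Assumptions 1–2, there is a forward invariant set $\mathbb X$ that every solution enters within a time independent of the noise and of $h$. On $\mathbb X$, the variables $\xi$ and $\eta$ are bounded, and $\eta_i\ge s\tau_ie^{-\sigma\tau_i}$ whenever $\tau_i\le\delta$. The bounds on $\xi$ and $\eta$ are uniform over $\lambda\ge\frac12$, $Q\le\bar Q$ and $\theta\le\bar w$.*

*Proof.* Let $\phi'=-\gamma(1+\phi^2)$ on $[0,\delta]$ with $\phi(0)=\lambda^{-1}$, and let $\phi=\lambda$ afterwards. With $\tilde u_i:=u_i-\hat w_i$, put
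$$U:=e^\top Pe+\sum_i\big(\gamma\phi(\tau_i)\tilde u_i^2+\eta_i\big).$$
This function does not increase at jumps. During flows,
$$\tfrac{d}{dt}\gamma\phi\tilde u_i^2\le(C_iAe)^2-\gamma^2\tilde u_i^2+\tfrac12\omega_iG\tilde u_i^2,\qquad \tfrac12\tilde u_i^2\le(u_i-w_i)^2+4\bar w^2 .$$
Hence $\dot U\le-\mu|\xi|^2-\sigma\sum_i\eta_i+K(1+|\xi|)\le-cU+K$, with uniform constants. The lower bound on $\eta_i$ is invariant and holds after time $\delta$, because $\dot\eta_i\ge s-\sigma\eta_i$ while $\tau_i<\delta$. Define $\mathbb X$ by this bound and $U\le2K/c$. ∎

The full state $Y_k$ at time $kh$, taken after any jumps, is a homogeneous Markov chain. Let $b$ bound $|\dot\eta_i|$ on $\mathbb X$. We call node $i$ *critical* if $\tau_i\ge\delta$ and $\eta_i\le bh$, and denote by $\mathcal D\subset\mathbb X$ the set of states with a critical node. By Proposition 2, for small $h$ a node can transmit in a slot only if it is critical at the start of that slot.

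## V. Design and analysis

We consider undamped plants, such as networks of oscillators, together with stable holding dynamics.

**Assumption 3.** $A$ is diagonalizable over $\mathbb C$ with all eigenvalues on the imaginary axis, and $CL$ is Hurwitz.

Since $A$ and $A_L$ have no common eigenvalue, $(A,C)$ is observable and $(A_L,L)$ is controllable. Let $S$ solve $SCL-AS=L$, and put $r:=Ce-u$ and $\zeta:=e-Sr$. During flows,
$$\dot r=CLr,\qquad\dot\zeta=A\zeta. \tag{3}$$
Thus $\zeta$ is the part of the error that persists while the network is silent. On $\mathbb X$, both $r$ and its jumps are bounded, so
$$\frac1T\int_0^T|r|^2dt\le K\big(\mathsf R(T)+T^{-1}\big). \tag{4}$$

For $\tau_i\ge\delta$, equation (1) reads
$$\dot\eta_i=-\sigma\eta_i-\kappa\big(w_i^2-\theta^2+g_iw_i+d_i\big), \tag{5}$$
where $\kappa g_i:=2QC_ie-2Gu_i$ and $\kappa d_i:=Gu_i^2-Q(C_ie)^2$.

We first treat $\theta$ outside $[\rho,\bar w]$.

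**Proposition 3.** *Suppose Assumptions 1–3 hold.*

1. *If $0<\theta<\rho$, there is $c>0$ such that, for all small $h$ and every initial state, $\liminf\mathsf R(T)\ge c$ and $\liminf\mathsf M(T)\ge c$ almost surely.*
2. *If $\theta>\bar w$, all $\eta_i(0)>0$ and $|\xi(0)|$ is small enough, then no transmission ever occurs, and $\liminf\mathsf M(T)\ge c|\zeta(0)|^2$ for every $h$.*

*Proof.* 1) We may start in $\mathbb X$. Replacing $g_i$ by its value at the start of each slot changes the time average of $g_iw_i$ by $O(h)$. The modified average tends to zero by the martingale strong law. Moreover, $d_i\ge-Kr_i^2$, and each transmission suspends (5) for only $\delta$ time units. Integrating (5) and using (4) and $\eta_i\ge0$ gives
$$\rho^2-\theta^2\le Kh+K\liminf\mathsf R(T),$$
which proves the bound on the rate.

At a transmission of node $i$, the left derivative of $\eta_i$ is nonpositive. By (1), $r_i$ then jumps by at least $\sqrt{s/G}$. Between transmissions of node $i$, $r_i$ is Lipschitz. Hence, on one side of the jump, $r_i$ has constant sign and $|r_i|\ge c$ on an interval of fixed length at most $\delta/2$.

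Integrating $r=(CL)^{-1}C(\dot e-Ae)$ against a bump function on this interval shows that $\int|e|^2\ge c$ there. Almost every time belongs to at most $N$ such intervals, so $\liminf\mathsf M\ge c\liminf\mathsf R$.

2) By (3), $\xi$ stays small while no transmission occurs. The bracket in (5) is then negative, so no $\eta_i$ reaches zero. Finally, $e(t)-e^{At}\zeta(0)\to0$. ∎

Inside the interval, we need that activity at one node can wake up the others.

**Assumption 4.** The graph on $\mathcal N$ that has an edge $i\to j$ whenever $H_{ji}(z):=C_jA(zI-A_L)^{-1}L_i\not\equiv0$ is strongly connected.

This condition is void for $N=1$.

For $\theta\in(\rho,\bar w)$, let $\Lambda(\beta):=\ln\mathbb E e^{\beta(w_i^2-\theta^2)}$. This strictly convex function satisfies $\Lambda(0)=0$ and $\Lambda'(0)<0$, and it has a unique positive zero $\beta_*$. Define
$$I_*:=-\frac1\sigma\int_0^{\beta_*}\frac{\Lambda(\beta)}{\beta}\,d\beta>0 .$$

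The main result follows. It is proved in the appendix.

**Theorem 4.** *Suppose Assumptions 1–4 hold. There is $\epsilon\in(0,\bar w-\rho)$ with the following property. For every design with*
$$\delta\le\epsilon,\qquad Q\le\epsilon,\qquad\rho<\theta\le\rho+\epsilon,$$
*there exist $K,h_0>0$ such that, for all $h\le h_0$ and every initial state, almost surely,*
$$\limsup_{T\to\infty}\mathsf M(T)\le Kh\ln(1/h), \tag{6}$$
$$h^{K}e^{-I_*/h}\le\liminf_{T\to\infty}\mathsf R(T)\le\limsup_{T\to\infty}\mathsf R(T)\le h^{-K}e^{-I_*/h}. \tag{7}$$
*If $N=1$, the same conclusion holds for every $\theta\in(\rho,\bar w)$, provided that $\delta$ and $Q$ are below a positive bound depending on $\theta$.*

The design is held fixed as $h\to0$. In view of Proposition 3, the transition takes place exactly at $s=\kappa\rho^2$, which is set by the variance of the noise and not by its amplitude.

The limit in (6) involves exponentially long silent periods. When $\theta$ is close to $\rho$, a small error is already obtained on polynomial horizons.

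**Corollary 5.** *For the designs of Theorem 4, there is $K>0$ such that, for every initial state,*
$$\limsup_{h\to0}\ \sup_{T\ge h^{-K}}\mathbb E\,\mathsf M(T)\le K_1(\theta^2-\rho^2),$$
*where $K_1$ depends only on $A$, $C$ and $\sigma$.*

**Remark 1.** The proof uses that an accurate estimate remains accurate during silence, and that all nodes share the exponent $I_*$. We make no claim for unstable or disturbed plants, for nodes with different parameters, or for $\theta\in\{\rho,\bar w\}$.

## VI. Case study

In the three-oscillator example of [1], $A$ is skew-symmetric and
$$CL=\begin{bmatrix}-51&41\\41&-51\end{bmatrix},\qquad C_2AL_1=C_1AL_2=244 .$$
The eigenvalues of $CL$ are $-10$ and $-92$, so Assumptions 3 and 4 hold. The LMI solution reported in [1] gives Assumption 2 with $\gamma=6.1623$ and $\bar Q=2$.

For $\lambda=0.7$ and $Q=2$ we have $\kappa\approx111.2$. If the noise is uniform on $[-10^{-3},10^{-3}]$, then $\rho<\theta<\bar w$ corresponds approximately to
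$$3.7\cdot10^{-5}<s<1.1\cdot10^{-4}.$$
The two values simulated in [1], $s=0$ and $s=2\cdot10^{-4}$, lie on opposite sides of this interval.

Theorem 4 applies to this plant and observer for $\lambda$ close enough to one and $Q$ small enough. We have not computed $\epsilon$, so we do not claim that it covers $\lambda=0.7$ and $Q=2$.

## VII. Conclusions

For undamped linear plants with fast symmetric noise, space-regularization need not trade accuracy for traffic. Under the conditions of Theorem 4, raising $\theta$ just past the rms value of the noise removes the noise floor and makes the transmission rate exponentially small. Whether the smallness conditions on $\delta$ and $Q$ can be dropped remains open.

## Appendix

Throughout, Assumptions 1–4 hold, $\theta\in(\rho,\bar w)$, and $h$ is small. For $M>0$, the set of accurate states is
$$\mathcal A_M:=\{Y\in\mathbb X:\ |\xi|\le M\sqrt h,\ \ \tau_i\ge\delta\text{ and }\eta_i\ge1/M\text{ for all }i\}.$$

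### A. Flow analysis

**Lemma 6.**

1. *There is a multiple $T_h\le K\ln(1/h)$ of $h$ such that, from any state in $\mathbb X$, a transmission occurs in $(0,T_h]$ with probability at least $c\sqrt h\,e^{-(I_*-c|\zeta(0)|^2)/h}$.*
2. *Fix $M$. From any state in $\mathcal A_M$, with probability at least $\frac12$, the chain avoids $\mathcal D$ for $\ell_h:=\lfloor ce^{I_*/h}\rfloor$ steps. During this time $|\xi|\le K\sqrt h$.*

*Proof.* Consider the solution with transmissions disabled. It agrees with the true solution until the first transmission, and its signals $\xi$, $g_i$, $d_i$ are deterministic. For node $i$, put
$$Z_n:=\int_0^{nh}e^{-\sigma(nh-t)}(w_i^2-\theta^2)\,dt,\qquad W_n:=\int_0^{nh}e^{-\sigma(nh-t)}g_iw_i\,dt .$$
Let $c_k:=h^{-1}\int_{kh}^{(k+1)h}e^{-\sigma t}dt$. Uniformly in $n$ and in bounded $\beta\ge0$,
$$\ln\mathbb Ee^{\beta Z_n/h}=\sum_{k<n}\Lambda(\beta c_k)=\frac1h\int_0^{nh}\Lambda(\beta e^{-\sigma t})\,dt+O(1), \tag{8}$$
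since the $k$-th term contributes an error $O(he^{-\sigma kh})$.

For $nh\ge\sigma^{-1}\ln(1/h)$, the integral in (8) may be extended to infinity. It then equals $\sigma^{-1}\int_0^\beta\Lambda(\beta')\,d\beta'/\beta'$, which has the strict minimum $-I_*$ at $\beta_*$.

1) We first show, by the method of [14], that for such $n$ and a small fixed $D_0>0$,
$$\mathbb P(Z_n\ge h-D)\ge c\sqrt h\,e^{-(I_*-\beta_*D/2)/h},\qquad D\in[0,D_0]. \tag{9}$$
Let $X:=(Z_n+D-h)/h$. By (8), the convex function $\ln\mathbb Ee^{\beta X}$ has its minimum at some $\beta\in(\beta_*/2,2\beta_*)$. The minimum is at least $-(I_*-\beta_*D/2)/h-K$.

Tilt the law by $e^{\beta X}$. Then $X$ is centered, and it is a sum of independent bounded terms with total variance of exact order $1/h$. By the Berry–Esseen theorem, the tilted probability of $0\le X\le K'$ is at least $c\sqrt h$ for a large constant $K'$. Undoing the tilt gives (9).

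By (3), $d_i(t)=(C_ie^{At}\zeta(0))^2+O(e^{-ct})$. Choose $T_h=nh$ of order $\ln(1/h)$ and sufficiently large. The initial value of $\eta_i$, the remainder of its dwell time and the transient of $d_i$ then contribute less than $\kappa h$ to $\eta_i(T_h)$. Hence
$$\eta_i(T_h)<-\kappa(Z_n+W_n+D_i-h),\qquad D_i:=\int_0^{T_h}e^{-\sigma(T_h-t)}(C_ie^{At}\zeta(0))^2dt .$$
By observability and Assumption 3, some node has $D_i\ge c_1|\zeta(0)|^2$, where $c_1$ depends only on $A$, $C$, $\sigma$.

Changing the sign of $w_i$ preserves $Z_n$ and changes the sign of $W_n$. Since $\eta_i(T_h)<0$ is impossible for the true solution,
$$\mathbb P(\text{transmission in }(0,T_h])\ge\tfrac12\,\mathbb P\big(Z_n\ge h-c_1|\zeta(0)|^2\big). \tag{10}$$
As $\zeta$ is bounded on $\mathbb X$, the claim follows from (9).

2) By (3), $|\xi|\le K\sqrt h$ for all time. Thus $|g_i|\le K\sqrt h$ and $|d_i|\le Kh$. In particular, the squared coefficients of the noise values in $W_n/h$ have a bounded sum. Symmetry and $\cosh z\le e^{z^2/2}$ give
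$$\mathbb Ee^{\beta_*(Z_n+W_n)/h}\le K\,\mathbb Ee^{\beta_*Z_n/h}.$$
By (5), (8) and Markov's inequality,
$$\mathbb P(\eta_i(nh)\le bh)\le Ke^{-F(nh)/h},\qquad F(t):=\frac{\beta_*e^{-\sigma t}}{\kappa M}-\int_0^t\Lambda(\beta_*e^{-\sigma t'})\,dt'.$$
Since $\Lambda<0$ on $(0,\beta_*)$, we have $\inf F>0$. Moreover, $F(t)\ge I_*-Kh$ for $t\ge\sigma^{-1}\ln(1/h)$. A union bound over $i$ and $n\le\ell_h$ completes the proof. ∎

### B. Jump analysis

**Lemma 7.** *Let $\theta_0=\rho$, or let $N=1$ and $\theta_0\in(\rho,\bar w)$. There is $\epsilon>0$ such that the following holds whenever $\delta,Q\le\epsilon$ and $\theta\in[\theta_0,\theta_0+\epsilon]$. For some $M$ and $K$ independent of $h$, the chain started anywhere in $\mathcal D$ reaches $\mathcal A_M$ within $K$ time units with probability at least $h^K$.*

*Proof.* We make the nodes transmit large samples of alternating sign, whose local mean serves as a control input. The constants of Step 1 are chosen first, then a large time $T$, then $\epsilon$, and finally $h$. Constants in $O(\cdot)$ do not depend on $T$, $\epsilon$, $\delta$, $Q$, $\theta$, $h$ or the state.

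*Step 1: constants.* Let
$$m(\alpha):=\frac{\alpha^2+\rho^2}{\alpha^2+\rho^2-\theta_0^2}.$$
Choose $a\in(\theta_0,\bar w)$ at which the nonconstant rational function $\alpha m(\alpha)$ has nonzero derivative. Note that also $m'(a)\ne0$. The inverse function theorem gives $v_0>0$ and smooth functions $a_\pm(v)$, $|v|\le v_0$, with $a_\pm(0)=a$ and
$$m(a_+)+m(a_-)=2m(a),\qquad a_+m(a_+)-a_-m(a_-)=2m(a)v. \tag{11}$$
Their values lie in a compact interval $\mathcal J\subset(\theta_0,\bar w)$.

By controllability, there is a linear map $p\mapsto v^p$ into smooth $\mathbb R^N$-valued functions supported in $(0,\frac12)$ such that
$$-\int_0^1e^{A_L(1-t)}Lv^p(t)\,dt=p .$$
Fix $0<p_0\le(\min\mathcal J-\theta_0)/2$ such that $|v^p|\le v_0$ whenever $|p|\le p_0$.

*Step 2: forcing the samples.* Each node will have a *target* in $[-\max\mathcal J,\max\mathcal J]$, determined by the past. In a slot at whose start a node is critical, we draw its noise from the law conditioned to lie within $\sqrt h$ of its target. All other noise values keep their law.

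Our targets will be at distance at least $\theta_0+p_0/2$ from $u_i$. For small $\epsilon$, (1) then gives $\dot\eta_i\le-c$ in forced slots. A critical node therefore transmits within a bounded number of slots, and $u_i^+$ is within $\sqrt h$ of the target.

On a bounded horizon, the number of forced values needed is thus at most a constant $n_f$ independent of $h$. We stop forcing if this number is reached. The forced law then has density at most $(c\sqrt h)^{-n_f}$ with respect to the true law. Hence events of forced probability at least $\frac12$ have true probability at least $h^K$.

By Kolmogorov's inequality, with forced probability at least $\frac12$, the integrals of all $w_i$ and $w_i^2-\rho^2$ over all subintervals of the horizon are bounded by $K\sqrt h$. Indeed, forcing alters them by at most $Kh$. We work on this event.

The signals $e$, $u_i$, $\omega_i$ have variation bounded independently of $h$. Integration by parts in (1) shows that the *averaged equation*
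$$\dot\eta_i=s-\sigma\eta_i+Q\big((C_ie)^2+\rho^2\big)-\omega_iG(u_i^2+\rho^2) \tag{12}$$
holds in integrated form, up to an error $K\sqrt h\le\delta^2$.

*Step 3: pulses.* A *pulse* is the period between consecutive transmissions of a node. Suppose it starts with target $\alpha$, where $|\alpha|\in\mathcal J$. For a time $O(\delta)$ we have $u_i=\alpha+O(\delta)$, and the right-hand side of (12) equals
$$G\vartheta-\omega_iG(\alpha^2+\rho^2)+O(\delta).$$
Here $\vartheta:=\big(s+Q\rho^2+Q(C_ie)^2\big)/G=\theta_0^2+O(\epsilon)$ is evaluated at the start of the pulse. The pulse therefore lasts
$$\delta\,\frac{\alpha^2+\rho^2}{\alpha^2+\rho^2-\vartheta}+O(\delta^2)=\delta\big(m(\alpha)+O(\epsilon)\big). \tag{13}$$

Let $v_i$ be a Lipschitz signal with $|v_i|\le v_0$. We say that node $i$ *plays* $v_i$ if its targets alternate between $a_+(v_i(t))$ and $-a_-(v_i(t))$, where $t$ is the time of its previous transmission. These targets meet the distance requirement of Step 2.

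By (11) and (13), two consecutive pulses last $\delta(2m(a)+O(\epsilon))$, and $u_i-v_i$ has integral $O(\epsilon\delta)$ over them. Consequently,
$$\int_{t}^{t'}(u_i-v_i)=O(\epsilon)\qquad\text{for }0\le t'-t\le1. \tag{14}$$

If $v_i=0$, the durations of consecutive pulses differ by $O(\delta^2)$, because $\vartheta$ changes by $O(\delta)$. In that case, (14) improves to $O(\delta)$.

*Step 4: waking all nodes.* Choose distinct frequencies $\nu_i>0$ such that $H_{ji}(\mathrm i\nu_i)\ne0$ for every edge $i\to j$. When node $i$ first becomes critical, give it the target $-a$ if $u_i\ge0$, and $a$ otherwise. After this transmission it is called *active*, and it plays $v_0\cos(\nu_it)$. Since we start in $\mathcal D$, some node becomes active within time $Kh$.

Suppose that the active set is a constant nonempty proper subset of $\mathcal N$ on an interval of length $T$. Then $N\ge2$, so $\theta_0=\rho$. By Assumption 4, there is an edge $i\to j$ from an active to an inactive node. On the interval, write $\langle f\rangle:=T^{-1}\int fe^{-\mathrm i\nu_it}dt$.

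For each inactive node $l$, integration of (12) gives $T^{-1}\int u_l^2=O(\epsilon+T^{-1})$. Together with (14), this shows that, up to errors $O(\sqrt\epsilon+T^{-1/2})$,
$$\langle u_i\rangle=v_0/2,\qquad\langle u_l\rangle=0\quad\text{for all }l\ne i .$$
On the other hand, $\xi$ is bounded, and $e$ and $u_j$ do not jump. Hence (2) yields
$$\mathrm i\nu_i\langle u_j\rangle=-\sum_lH_{jl}(\mathrm i\nu_i)\langle u_l\rangle+O(T^{-1}).$$
This is a contradiction for large $T$ and small $\epsilon$. All nodes are therefore active by time $NT+1$.

Next, let all nodes play $0$ for $T$ time units, up to a slot boundary. Since $A_L$ is Hurwitz, (14) gives $|e^{A_L}e|\le p_0/2$ at that time. By the Markov property, we may fix the state reached, reset time to zero, and restart the forcing of Step 2.

*Step 5: exact steering of the averaged model.* Start from this state the deterministic model (2), (12), in which each transmission sets $u_i$ exactly to its target. Let $|(p,p')|\le p_0$ with $p'\in\mathbb R^N$. Node $i$ plays $v_i^p$ for $\lfloor1/(m(a)\delta)\rfloor$ transmissions, makes one final transmission with target $p_i'$, and is then switched off. By the choice of $p_0$, the final target also meets the distance requirement of Step 2.

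Step 3 applies to this model. Indeed, $e$ is bounded as long as all $|u_i|\le\bar w$, and the pulse estimates preserve the latter bound. All final transmissions thus occur at times $1+O(\epsilon)$.

Fix $t_f=1+O(\epsilon)$ later than all of them, and let $\Phi(p,p'):=\xi(t_f)$. This map is continuous, as shown at the end of Step 6. By (14),
$$\Phi(p,p')=\big(p+e^{A_L}e(0),\,p'\big)+O(\epsilon).$$
Hence $\mathrm{id}-\Phi$ maps the ball of radius $p_0$ into itself. Brouwer's theorem gives a zero of $\Phi$. We fix this zero, so that $\xi=0$ after $t_f$.

We check that the switched-off nodes would have remained silent anyway. After time $\frac34$, node $i$ plays $0$ until its final transmission, so its integrals in (14) are $O(\delta)$. After the final transmission, $u_i(t)=-\int_t^2C_iAe$. Integrating (2) backwards from $e(2)=0$ gives
$$|e(t)|\le O(\delta)+O(1)\int_t^2|e|,\qquad t\in[\tfrac34,2].$$
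By Gronwall's inequality, $e=O(\delta)$ on this interval. Thus $u_i=O(\delta)$ after the final transmission of node $i$.

At the end of the last dwell time, $\eta_i\ge s\delta e^{-\sigma\delta}$. Afterwards, (12) and $\theta\ge\rho$ give $\dot\eta_i\ge-\sigma\eta_i-O(\delta^2)$. Hence $\eta_i\ge c\delta$ from then until time $3$.

*Step 6: comparison with the forced solution.* Give the forced solution the same finite list of targets, and mark the averaged solution by bars. Put
$$E(t):=\sqrt h+\int_0^t|e-\bar e|.$$
We argue up to time $3$, or until a node becomes critical after exhausting its list. For each node, we claim that its transmission times satisfy
$$|t_k-\bar t_k|\le KE(\min\{t_k,\bar t_k\}). \tag{15}$$

We use induction, with $t_0=\bar t_0=0$. If the two pulses ending at $t_k$ and $\bar t_k$ do not overlap, then $|t_{k-1}-\bar t_{k-1}|\ge\delta$, and (15) follows by enlarging $K$.

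Otherwise, the induction hypothesis, (2) and (12) give $|u_i-\bar u_i|+|\eta_i-\bar\eta_i|\le KE$ on the overlap. When one trigger variable reaches zero, the other is therefore at most $KE$. Its dwell time ends within time $KE$, after which it decreases at a rate bounded away from zero, up to the error $K\sqrt h$. This proves (15). The number of induction steps does not depend on $h$.

It follows that $\int_0^t|u-\bar u|\le KE(t)$, and hence $|e(t)-\bar e(t)|\le KE(t)$. Gronwall's inequality gives $E\le K\sqrt h$. In particular, $\eta_i\ge c\delta/2$ after the last dwell time, so no further node becomes critical. At the first slot boundary after time $2$, the state lies in $\mathcal A_M$ for a suitable $M$.

The same comparison applies to two averaged solutions, with $\sqrt h$ replaced by the distance between their parameters $(p,p')$. This is because the targets are Lipschitz in these parameters and in the previous transmission time. It proves the continuity of $\Phi$. ∎

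### C. Proofs of Theorem 4 and Corollary 5

By Proposition 2, we may start in $\mathbb X$, since the initial transient contributes only $O(1/T)$ to the averages. Take $\epsilon$ and $M$ from Lemma 7, with $\theta_0=\rho$ in general and $\theta_0=\theta$ for the last statement of the theorem.

*Transmission rate.* Apply Lemma 6.1 to consecutive blocks of length $T_h$. The martingale strong law gives the lower bound in (7).

By Lemmas 7 and 6.2, Proposition 1 applies to $\mathcal B=\mathcal D$ with $m\le K/h$, $\ell=\ell_h$ and $p=h^K$. The upper frequency of $\mathcal D$ is therefore at most $h^{-K}e^{-I_*/h}$. Each slot starting in $\mathcal D$ contains at most $N$ transmissions, and other slots contain none. This gives the upper bound in (7).

*Estimation error.* Let $\mathcal B_R:=\{Y\in\mathbb X:|\zeta|\ge R\}$ with $R^2=K_0h\ln(1/h)$. Starting in $\mathcal B_R$, use Lemma 6.1 to reach $\mathcal D$, Lemma 7 to reach $\mathcal A_M$, and Lemma 6.2 to remain outside $\mathcal B_R$. Proposition 1 then applies with
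$$m\le Kh^{-1}\ln(1/h),\qquad\ell=\ell_h,\qquad p=h^Ke^{-(I_*-cR^2)/h}.$$
The factors $e^{\pm I_*/h}$ cancel in $p\ell$. Hence the upper frequency of $\mathcal B_R$ is at most $h^{-K}e^{-cR^2/h}$, which is below $h$ for large $K_0$.

In a slot that starts outside $\mathcal B_R\cup\mathcal D$, we have $|\zeta|\le2R$. In all other slots, $\zeta$ is bounded. Since $|e|^2\le2|\zeta|^2+2|Sr|^2$, (4) and (7) yield (6).

*Polynomial horizons.* Now take $R^2=2(\theta^2-\rho^2)/(c_1\sigma)$. The variable $Z_n$ has mean at least $-(\theta^2-\rho^2)/\sigma$ and variance $O(h)$. By Chebyshev's inequality, the probability in (10) is at least $\frac14$ on $\mathcal B_R$.

Proposition 1 thus applies to both $\mathcal B_R$ and $\mathcal D$, with $m/p$ bounded by a power of $1/h$. For large $K$ and $T\ge h^{-K}$, the expected fraction of slots starting in either set is at most $h^2$. Therefore $\mathbb E\,\mathsf R(T)=O(h)$ and
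$$\mathbb E\,\mathsf M(T)\le8R^2+O(h).$$
This proves the corollary with $K_1=16/(c_1\sigma)$. ∎
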